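\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of concentration for logit dynamics\\ in the Beckmann model with smooth costs and many drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gasnikova, Gasnikov, Kholodov and Zukhba stated that logit route choice brings $N$ drivers close to the stochastic Beckmann equilibrium in time $O(\ln N)$, with a sub-Gaussian error bound whose constants do not depend on the network. We prove their inequality by applying the generator of the process to two exponential functions. The network and the positive noise level are fixed, the non-decreasing costs are continuously differentiable near equilibrium, and $N$ is large. The last two conditions are absent from the original statement, and we show that it is false if either is dropped.
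\end{abstract}

\section{Introduction}
The description of traffic equilibrium as the minimum of a convex potential goes back to Beckmann, McGuire and Winsten \cite{BMW}. Fisk \cite{Fisk} added an entropy term to account for logit route choice. Population game theory explains such equilibria as the long-run result of individual decisions \cite{Sandholm}; see \cite{QS} for a recent treatment of the equilibrium law of finitely many drivers.

Gasnikova, Gasnikov, Kholodov and Zukhba \cite[Theorem~2.1]{GGKZ} gave a quantitative version. It says that after a time of order $\ln N$ the route shares of $N$ drivers lie within $(2\sqrt2+4\sqrt{\ln\sigma^{-1}})/\sqrt N$ of equilibrium with probability at least $1-\sigma$. Their argument combines detailed balance, Hoeffding's inequality in Hilbert space, Sanov's theorem and Cheeger's inequality. Two steps are only outlined: an isoperimetric estimate, and the claim that congestion can only improve concentration. Moreover, their time constant absorbs the logarithm of the stationary weight of the initial state, which can be of order $N$.

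The closest complete results that we know are the cutoff theorems of Barbour, Brightwell and Luczak \cite{BBL} and of Jonasson \cite{Jon} for general mean-field chains. These concern total variation distance, which we do not study. They are proved by confining the chain near equilibrium, tracking its mean and coupling two copies, and they do not give the numerical constants above. Related sampling chains for special classes of congestion games are studied in \cite{Kleer,Tanaka}.

In this paper we prove the inequality of \cite{GGKZ} directly (Theorem~\ref{Th:main}). One exponential test function gives a sub-Gaussian bound with an unspecified constant, and a second one makes the constant absolute. We need only convexity, Taylor's formula and a Gaussian integral. No stationary measure, reversibility, isoperimetry, coupling or limit theorem is involved, and the coefficient of $\ln N$ does not depend on the initial state.

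We work with a fixed network and noise level $\gamma>0$, large $N$, and costs that are $C^1$ near equilibrium. The wording in \cite{GGKZ} allows every $N$ and all continuous non-decreasing costs. Proposition~\ref{Pr:ex} shows that each of these two extensions is false.

The ingredients of the proof have known sources. The Lyapunov function is the usual one for deterministic logit dynamics \cite{HS,GGKZ}, with a small shift. Its upper bound is the ``entropy sandwich'' of \cite{NWS,Chizat}. An exponent that grows with time is a device from hypercontractivity \cite{Gross}. The linearization is the one behind the Gaussian approximations of \cite{Kurtz,DN}, and averaging over a Gaussian parameter is standard, see \cite{HKZ}. We prove what we use of each.

\section{Traffic assignment. Statement and proof}
\label{sec:main}
We keep the notation of \cite{GGKZ}. A finite directed network has edge set $E$ and a set $OD$ of origin-destination pairs. Pair $w$ has $d_w\ge1$ drivers and a non-empty set $P_w$ of routes (simple paths). Put $P=\bigcup_wP_w$ and $N=\sum_wd_w$, and discard edges that lie on no route. Route flows and edge flows are described by
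\[
X(d)=\Bigl\{x\in\R_+^{P}:\ \sum_{p\in P_w}x_p=d_w,\ w\in OD\Bigr\},\qquad
f_e(x)=(\Theta x)_e=\sum_{p\ni e}x_p .
\]
The norm $\|\cdot\|$ is Euclidean.

\textbf{Stochastic Beckmann model.}
Edge $e$ costs $\tilde\tau_e(u)$ when a share $u$ of all drivers uses it. The functions $\tilde\tau_e$ are continuous and non-decreasing on $[0,1]$. For a noise level $\gamma>0$ put
\[
\Phi(y)=\frac1\gamma\sum_{e\in E}\int_0^{f_e(y)}\tilde\tau_e(u)\,du,\qquad
g_p(y)=\frac1\gamma\sum_{e\in p}\tilde\tau_e(f_e(y)).
\]
Then $\Phi$ is convex and $\nabla\Phi=g$. The equilibrium is
\[
x^*=\argmin_{y\in X(d/N)}\Bigl\{\Phi(y)+\sum_{p\in P}y_p\ln y_p\Bigr\}.
\]
The network, the functions $\tilde\tau_e$ and $\gamma$ are fixed, while the demands $d=d(N)$ vary with $N$. We assume:
\begin{itemize}
\item[(S)] each $\tilde\tau_e$ is $C^1$ in a neighbourhood, relative to $[0,1]$, of every limit point of $f_e(x^*)$ as $N\to\infty$.
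\end{itemize}
For costs in $C^1[0,1]$ this holds whatever the demands. In particular it holds for the power costs $a_e+b_eu^{1/\mu}$ used in \cite{GGKZ} when $\mu\le1$. By \eqref{eq:fix} below, it also holds for $\mu>1$ if the shares $d_w/N$ stay away from zero.

\textbf{Logit dynamics.}
Let $x(t)\in X(d)$ count the drivers on each route, and put $y=x/N$. The drivers have independent Poisson clocks of rate $\lambda$. When the clock of a driver of pair $w$ rings, the driver takes route $q\in P_w$ with probability
\[
\pi_q(y)=\frac{e^{-g_q(y)}}{\sum_{p\in P_w}e^{-g_p(y)}} .
\]

\begin{theorem}\label{Th:main}
Assume \textup{(S)} and fix any $c>1$. There is $N_0$ such that, for all $N\ge N_0$, all initial states $x(0)$ and all $t\ge c\lambda^{-1}\ln N$,
\begin{equation}\label{eq:moment}
\E\exp\Bigl(\frac N8\Bigl\|\frac{x(t)}N-x^*\Bigr\|^2\Bigr)\le2 .
\end{equation}
Consequently, for all $\sigma\in(0,1)$,
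\begin{equation}\label{eq:main}
\mathbb P\left(\Bigl\|\frac{x(t)}N-x^*\Bigr\|\le\frac{2\sqrt2+4\sqrt{\ln(\sigma^{-1})}}{\sqrt N}\right)\ge1-\sigma .
\end{equation}
The threshold $N_0$ depends on the model and on $c$, but not on $x(0)$, $t$ or $\sigma$.
\end{theorem}

\begin{proof}
Rescale time so that $\lambda=1$, and put $\eps=1/N$ and $z=\sqrt N(y-x^*)$. Throughout, $N$ is large. The letter $K$ denotes constants independent of $N$, and $o(1)$ refers to $N\to\infty$. Both are uniform in the state, the time and the parameter $\beta$ below.

The generator of the finite Markov chain $y(t)$ is
\[
\A h(y)=N\sum_w\sum_{p,q\in P_w}y_p\pi_q(y)\bigl[h\bigl(y+\eps(\mathbf e_q-\mathbf e_p)\bigr)-h(y)\bigr],
\]
so that $\frac d{ds}\E h_s(y(s))=\E(\partial_sh_s+\A h_s)(y(s))$. The costs are bounded, so $\pi_q\ge\rho$ for a constant $\rho>0$. Put $L_q(y)=(d_w/N)\pi_q(y)$ for $q\in P_w$. The minimizer $x^*$ is positive, since $u\ln u$ has slope $-\infty$ at zero, and its Lagrange conditions read
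\begin{equation}\label{eq:fix}
x_p^*=L_p(x^*)\ge\rho\,d_w/N\qquad(p\in P_w).
\end{equation}
Hence, with logarithms taken coordinatewise,
\begin{equation}\label{eq:log}
g(y)-g(x^*)=\ln x^*-\ln L(y)+(\text{a vector constant on each }P_w).
\end{equation}
By (S) and compactness, there is a fixed $r>0$ such that $g$ is $C^1$ within distance $2r$ of $x^*$, with derivative bounded and equicontinuous uniformly in $N$.

\medskip
\emph{Step 1: a bound with an unspecified constant.}
Let $D(a,b)=\sum_p\bigl(a_p\ln(a_p/b_p)-a_p+b_p\bigr)\ge0$ and define the convex function
\[
V(y)=D(y+\eps\mathbf 1,\,x^*+\eps\mathbf 1)+\bigl[\Phi(y)-\Phi(x^*)-\langle g(x^*),y-x^*\rangle\bigr].
\]
The first term is at least $\frac13\|y-x^*\|^2$, because $(u\ln u)''\ge\frac23$ on $(0,\frac32]$. It is at most $D(y,x^*)$, because its derivative in $\eps$ is a sum of terms of the form $\ln u-u+1\le0$. By convexity, the bracket lies between $0$ and $\langle g(y)-g(x^*),y-x^*\rangle$. Writing $L=L(y)$ and using \eqref{eq:log}, we get
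\begin{equation}\label{eq:sandwich}
\tfrac13\|y-x^*\|^2\le V(y)\le D(y,x^*)+\langle\ln x^*-\ln L,\,y-x^*\rangle=D(y,L)-D(x^*,L)\le D(y,L).
\end{equation}
In particular $V\le\ln(1/\rho)$, as $y_p/L_p\le1/\rho$.

Let $\omega=\omega(y)$ be the maximum of $2\|g(y')-g(y)\|_\infty$ over the states $y'$ one jump from $y$. If $\|y-x^*\|\le r$, then $\omega\le K/N$. Otherwise $V\ge r^2/3$, and $\omega=o(1)$ by uniform continuity. In both cases
\begin{equation}\label{eq:omega}
N\omega\le K+o(1)NV .
\end{equation}
For a jump $y'=y+\eps(\mathbf e_q-\mathbf e_p)$ with distinct $p,q\in P_w$, convexity, \eqref{eq:log} and \eqref{eq:fix} give
\[
N\bigl(V(y')-V(y)\bigr)\le\partial_qV(y')-\partial_pV(y')
\le\ln\frac{y_q+2\eps}{L_q}+\ln\frac{L_p}{y_p}+\frac1{\rho d_w}+\omega .
\]
Here $1/(\rho d_w)$ bounds $\ln(1+\eps/x_p^*)$. For $p=q$ the last expression is positive, so it still bounds the first.

Multiply by $\beta\in(0,\frac12]$, exponentiate and sum with weights $y_p\pi_q$. By Jensen's inequality,
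$\sum_{q\in P_w}\pi_q\bigl((y_q+2\eps)/L_q\bigr)^\beta\le(1+2|P_w|/d_w)^\beta$. Therefore
\begin{equation}\label{eq:drift}
\frac{\A e^{\beta NV}}{e^{\beta NV}}
\le N\sum_we^{\beta(K/d_w+\omega)}\sum_{p\in P_w}y_p^{1-\beta}L_p^\beta-N
\le-N\Bigl(1-\sum_{p\in P}y_p^{1-\beta}L_p^\beta\Bigr)+K\beta(1+N\omega).
\end{equation}
The last step uses that the exponents are bounded and that each inner sum is at most $d_w/N$.

Put $\kappa(\beta)=\beta(1-\beta)\rho^\beta\ge\beta\sqrt\rho/2$. For $0\le u\le1/\rho$,
\[
(1-\beta)u+\beta-u^{1-\beta}\ge\kappa(\beta)\,(u\ln u-u+1).
\]
Indeed, both sides vanish at $u=1$ with their first derivatives, and the second derivatives satisfy $\beta(1-\beta)u^{-1-\beta}\ge\kappa(\beta)/u$. Taking $u=y_p/L_p$ and summing with weights $L_p$ gives $1-\sum_py_p^{1-\beta}L_p^\beta\ge\kappa(\beta)D(y,L)$.

Fix $c'\in(1,c)$. For large $N$, \eqref{eq:sandwich}--\eqref{eq:drift} now yield
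\[
\A e^{\beta NV}\le\bigl(K\beta-\kappa(\beta)NV/c'\bigr)e^{\beta NV}.
\]
Let the exponent grow according to $\dot\beta=\kappa(\beta)/c'$, $\beta(0)=1/N$. Then $\frac d{ds}\ln\E e^{\beta NV}\le K\beta$ until $\beta$ reaches $\frac12$, at a time $S$. We have
\[
S=c'\int_{1/N}^{1/2}\frac{d\beta}{\kappa(\beta)}=c'\ln N+O(1),\qquad
\int_0^S\beta\,ds=c'\int_{1/N}^{1/2}\frac{\beta\,d\beta}{\kappa(\beta)}\le K .
\]
Initially $e^{\beta NV}=e^V\le1/\rho$. So $\E e^{NV(y(S))/2}\le K$ for every initial state. The Markov property at time $s-S$ and \eqref{eq:sandwich} give
\begin{equation}\label{eq:rough}
\E e^{\|z(s)\|^2/6}\le K\qquad\text{for all }s\ge S .
\end{equation}

\medskip
\emph{Step 2: the absolute constant.}
Let $H=g'(x^*)=\gamma^{-1}\Theta^\top\diag\bigl(\tilde\tau_e'(f_e(x^*))\bigr)\Theta$. Let $C$ be the block-diagonal matrix with $C_{pq}=x_p^*(\delta_{pq}-\pi_q(x^*))$ for $p,q\in P_w$, so that
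\[
\langle v,Cv\rangle=\frac12\sum_w\sum_{p,q\in P_w}x_p^*\pi_q(x^*)(v_q-v_p)^2 .
\]
Both matrices are symmetric and positive semidefinite, $\tr C\le1$, and $L'(x^*)=-CH$. Uniformly for $v$ in a bounded set, Taylor's formula gives
\begin{align}
\frac{\A e^{\langle v,z\rangle}}{e^{\langle v,z\rangle}}
&=\sqrt N\langle v,L(y)-y\rangle+\frac12\sum_w\sum_{p,q\in P_w}y_p\pi_q(y)(v_q-v_p)^2+O\Bigl(\frac{\|v\|^3}{\sqrt N}\Bigr)\notag\\
&=-\langle(I+HC)v,z\rangle+\langle v,Cv\rangle+o(1)\|v\|(1+\|z\|^2).\label{eq:taylor}
\end{align}
For $\|z\|\le N^{1/3}$ the second line is the expansion at $x^*$, since $\|y-x^*\|\le N^{-1/6}$. For larger $\|z\|$, every explicit term is $O(\sqrt N\|v\|)$ and is absorbed in the error.

For each $N$ choose any initial state and any $t\ge c\ln N$; note that $t-S\to\infty$. Fix $\theta\in\R^P$, on which the estimates up to \eqref{eq:laplace} may depend. For $s\le t$ define $v(s)$ and $Q(s)$ by
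\[
\dot v=(I+HC)v,\qquad v(t)=\theta,\qquad Q=\tfrac12\langle v,Cv\rangle .
\]
Since $H$ is positive semidefinite,
\begin{equation}\label{eq:Q}
\dot Q=2Q+\langle Cv,HCv\rangle\ge2Q .
\end{equation}
Hence $\|Cv(s)\|\le\sqrt{2Q(s)}\le e^{s-t}\|\theta\|$. So the derivative $\frac d{ds}(e^{t-s}v)=e^{t-s}HCv$ is bounded, and
\[
\|v(s)\|\le K(1+t-s)e^{s-t}.
\]
Put $\psi(s)=\E e^{\langle v(s),z(s)\rangle-Q(s)}$. As $v(S)\to0$, \eqref{eq:rough} gives $\psi(S)\le1+o(1)$. In $\dot\psi$ the terms linear in $z$ cancel, by the choice of $v$. Thus \eqref{eq:taylor}, \eqref{eq:Q} and \eqref{eq:rough} give, for $S\le s\le t$,
\[
\dot\psi(s)\le o(1)\|v(s)\|\,\E\bigl[(1+\|z(s)\|^2)e^{K\|z(s)\|}\bigr]\le o(1)(1+t-s)e^{s-t}.
\]
Integrating, we obtain $\psi(t)\le1+o(1)$, that is,
\begin{equation}\label{eq:laplace}
\E e^{\langle\theta,z(t)\rangle}\le e^{\langle\theta,C\theta\rangle/2}+o(1).
\end{equation}

Now average over $\theta$ with the Gaussian law $\mathcal N(0,I/4)$, whose density is proportional to $e^{-2\|\theta\|^2}$. Since $\langle\theta,z\rangle\le\frac32\|\theta\|^2+\frac16\|z\|^2$, the left side of \eqref{eq:laplace} is at most $Ke^{3\|\theta\|^2/2}$, with $K$ from \eqref{eq:rough}. Dominated convergence therefore applies to its excess over $e^{\langle\theta,C\theta\rangle/2}$, and
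\[
\E e^{\|z(t)\|^2/8}\le\det(I-C/4)^{-1/2}+o(1)\le\bigl(1-\tfrac14\tr C\bigr)^{-1/2}+o(1)\le\sqrt{4/3}+o(1).
\]
The initial states and times were arbitrary, so \eqref{eq:moment} holds for all of them once $N$ is large. Finally, for $R=2\sqrt2+4\sqrt{\ln(\sigma^{-1})}$, Markov's inequality gives $\mathbb P(\|z(t)\|>R)\le2e^{-R^2/8}\le2e^{-1}\sigma^2\le\sigma$.
\end{proof}

Inequality \eqref{eq:Q} makes precise the idea in \cite{GGKZ} that congestion improves concentration. The sign of the costs was never used. So the theorem also applies to the origin-destination matrix model of \cite[Section~3]{GGKZ}, whose edge costs are constant but may be negative.

\section{Examples}
The following examples explain the hypotheses of Theorem~\ref{Th:main} and show that the order $\ln N$ is optimal. Each has one origin-destination pair joined by disjoint routes, and $\lambda=1$. We say that \eqref{eq:main} \emph{fails at time $t$} if it is false for some $\sigma\in(0,\frac12)$, the range considered in \cite{GGKZ}.

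\begin{proposition}\label{Pr:ex}\leavevmode
\begin{enumerate}
\item[(a)] For every $N\ge130$ there are a network with increasing affine costs and a $\gamma>0$ for which \eqref{eq:main} fails at all $t\ge3$, from every initial state.
\item[(b)] There is a fixed network with non-negative, non-decreasing, piecewise linear continuous costs and $\gamma=1$ such that, for every large $N$ and every initial state, \eqref{eq:main} fails at all large $t$.
\item[(c)] For two routes of equal constant cost, with all drivers starting on one of them, \eqref{eq:main} fails at all $t\le\frac12\ln N-3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:main} holds at time $t$ for all $\sigma\in(0,\frac12)$. Then $\|z(t)\|$ is stochastically dominated by $2\sqrt2+4\sqrt{\ln(2/U)}$ with $U$ uniform on $(0,1)$. Hence
\begin{equation}\label{eq:nine}
\E\|z(t)\|\le\bigl(\E\|z(t)\|^2\bigr)^{1/2}\le2\sqrt2+4\sqrt{1+\ln2}<9 .
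\end{equation}
With a single pair we also have $\A y_p=\pi_p(y)-y_p$.

(a) Take routes $0,\dots,m$, where $m=N+1$, with costs $\tilde\tau_0(u)=2+u$ and $\tilde\tau_i(u)=1+30mu$ for $i\ge1$. Choose $\gamma$ so that $e^{-1/\gamma}=1/(20m)$. Some route $i\ge1$ is always empty and costs $1$, so $\pi_0\le e^{-1/\gamma}\le0.05$. Thus $\E y_0(t)\le0.05+e^{-t}\le0.1$ for $t\ge3$.

On the other hand, $x_0^*>0.9$. Otherwise symmetry gives $x_i^*\ge1/(10m)$ for $i\ge1$. Route $i$ then costs at least $4$ and route $0$ at most $3$, so $x_i^*=\pi_i(x^*)\le1/(20m)$, a contradiction. Therefore $\E\|z(t)\|\ge0.8\sqrt N>9$, contrary to \eqref{eq:nine}.

(b) Take routes $0,\dots,m$ with $m=10^6$. Put $a=1/(2m)$, $\tilde\tau_0=0$, and $\tilde\tau_i(u)=\ln m+m(u-a)_+$ for $i\ge1$. The point $(\frac12,a,\dots,a)$ satisfies the Lagrange conditions, so it is $x^*$. The chain is finite and irreducible. By \eqref{eq:nine}, it suffices to show that $\E\|z\|^2>81$ under the stationary law for all large $N$.

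Suppose instead that $\E\|z\|^2\le81$ along a sequence $N\to\infty$. Put $Z=\sum_{i\ge1}(z_i)_+$. Expanding the logit probabilities in the costs gives, with errors $O(\|z\|^2/\sqrt N)$,
\[
\A z_0=\frac Z4-z_0,\qquad \A z_1=\frac Z{4m}-\frac{(z_1)_+}2-z_1 .
\]
Stationarity gives $\E\A z_0=0$, so $\E Z\le36+o(1)$. The coordinates of $z$ sum to zero, so $\sum_{i\ge1}|z_i|=2Z+z_0$. By the symmetry of routes $1,\dots,m$,
\[
m\,\E|z_1|\le81+o(1),\qquad m\,\E|\A z_1|\le\tfrac34\cdot36+81+o(1)=108+o(1).
\]
The coordinate $z_1$ moves by $\pm N^{-1/2}$ at rates $N(1-y_1)\pi_1$ and $Ny_1(1-\pi_1)$. Therefore, for $k=1000$,
\[
0=\E\A\cos(kz_1)=-k\,\E\bigl[\sin(kz_1)\,\A z_1\bigr]-k^2a(1-a)\,\E\cos(kz_1)+o(1).
\]
For large $N$ we have $\E\cos(kz_1)\ge1-k\,\E|z_1|\ge0.9$. It follows that
\[
400<0.9\,k\,ma(1-a)\le m\,\E|\A z_1|+o(1)\le108+o(1),
\]
a contradiction.

(c) Here $\pi=x^*=(\frac12,\frac12)$, so $\|\E z(t)\|=e^{-t}\sqrt{N/2}\ge e^3/\sqrt2>9$, contrary to \eqref{eq:nine}.
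\end{proof}

\section{Conclusion}
Two computations with the generator prove the concentration inequality of \cite{GGKZ} after time $c\lambda^{-1}\ln N$, for any $c>1$ and any initial state. The proof is for a fixed model with costs that are $C^1$ near equilibrium and for large $N$. Neither the smoothness nor the size condition can be dropped. The threshold $N_0$ is not explicit and may depend on $\gamma$. We make no claim about the best-response limit $\gamma=0$, also discussed in \cite{GGKZ}, where the equilibrium route flow need not be unique.

\end{document}
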